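# The Worst-Case Price of Small-Talk in Practical Synchronization: Two Talkers Cost a Logarithm, Three Cost a Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much additional local averaging ("small-talk") can degrade the synchronization of $N$ heterogeneous Liénard oscillators with time-triggered coupling. The error is the largest asymptotic difference between the coupled states near a stable limit cycle. It is compared with the error without small-talk, in the limit of frequent global updates and in the worst case over networks. If $n$ oscillators repeat the same small-talk in every update interval, the supremum of the ratio is exactly $n$. If the timing is arbitrary, the worst ratio is $\Theta(\log N)$ for two talkers. For three or more talkers and large $N$, it lies between $N^c$ and $N$, with an absolute constant $c>0$. The polynomial loss occurs for Van der Pol oscillators on an unweighted graph, with one fixed averaging update on a single triangle.

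## I. INTRODUCTION

Heterogeneous oscillators under strong diffusive coupling approximately follow their averaged dynamics [1], [2]. It is shown in [3], [4] that sufficiently frequent impulsive coupling has the same effect. Voland, Schmidtke, Liu and Stursberg [5] add intermediate updates within a subgroup, called *small-talk*. They state sufficient conditions for keeping a prescribed error bound and give an example in which small-talk reduces the disagreement.

Additional coupling is not always beneficial, however. New static links can impair phase locking, an instance of Braess's paradox [6]–[8], and the stability of synchronization can depend non-monotonically on a switching rate [9]. For traffic networks, the severity of the paradox is bounded in terms of the number of modified links [10]. None of these results quantifies the harm that a few oscillators can cause by averaging their states. The usual contraction estimate does not reveal it either, since no small-talk update increases the Euclidean disagreement at the instant it is applied.

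This paper therefore asks whether the harm is bounded in terms of the number of talkers. For frequent global updates, the answer is yes if the small-talk pattern repeats with a fixed period. For arbitrary timing it is no: the worst case grows logarithmically in the network size for two talkers, and polynomially for three.

The mechanism for three talkers is related to the Fibonacci converter of power electronics [11]. That circuit needs new switches for every stage, whereas here the same three nodes serve all stages on different time scales. One of the upper bounds uses an invariant on sums of the largest states, an idea known from adversarial load balancing [12].

Sec. II states the model and the problem. Sec. III derives the bounds and collects them in Theorem 1. Sec. IV gives a small example, and Sec. V concludes.

## II. HYBRID NETWORK DYNAMICS WITH FREELY TIMED SMALL-TALK

As in [5], the oscillators $i\in\{1,\dots,N\}$ obey
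$$
\dot\omega_i=-\omega_i+\xi_i,\qquad 
\dot\xi_i=\phi_i(\omega_i,\xi_i):=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i),
$$
with smooth $f_i,g_i$. Let $L$ be the Laplacian of a connected, undirected, unweighted graph, and let
$$
W=I-\varphi L,\qquad 0<\varphi<1/\lambda_N(L).
$$
The matrix $W$ is symmetric, stochastic and positive definite. The *regular update* $\xi\mapsto W\xi$ takes place at the multiples of $\Delta T$.

Let $S$ be a set of $n$ *talkers*. A *schedule* $\Sigma$ consists of a locally finite set of non-integer numbers $\theta>0$ and a matrix $Q_\theta$ for each of them. Every $Q_\theta$ is symmetric, stochastic, positive semi-definite, and equal to the identity outside $S$. The *small-talk update* $\xi\mapsto Q_\theta\xi$ takes place at time $\theta\Delta T$. No update changes $\omega$. For an integer $K\ge1$, the schedule is *$K$-periodic* if it repeats under $\theta\mapsto\theta+K$.

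The scheme of [5] is 1-periodic and uses the single matrix
$$
Q=I-\varphi\,\mathrm{diag}(PL_{11},0),\qquad P=I_n-\tfrac1n 1_n1_n^T. \tag{1}
$$
Here $L_{11}$ is the block of $L$ belonging to $S$, assumed to have constant row sums. This $Q$ is admissible, because $PL_{11}$ is then a weighted Laplacian with eigenvalues at most $\lambda_N(L)$.

Let $\bar\phi=\frac1N\sum_i\phi_i$, and define $b(z)\in\mathbb R^N$ by $b_i(z)=\phi_i(z)-\bar\phi(z)$.

**Assumption 1.** The averaged dynamics $\dot\chi=-\chi+s$, $\dot s=\bar\phi(\chi,s)$ has an exponentially stable limit cycle $\mathcal A_0$, and $b$ does not vanish identically on $\mathcal A_0$.

Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The synchronization error $e(\Sigma,\Delta T)$ is the supremum of $\limsup_{t\to\infty}\operatorname{osc}\xi(t)$ over the initial states in a fixed, sufficiently small neighborhood of the synchronized cycle.

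**Def. 1 (Problem Definition).** The *price* of a schedule is
$$
\limsup_{\Delta T\to0}\ \frac{e(\Sigma,\Delta T)}{e(\varnothing,\Delta T)},
$$
where $\varnothing$ denotes the absence of small-talk. Let $\Gamma(n,N)$ be the supremum of the price over all networks of at most $N$ oscillators satisfying Assumption 1 and all schedules with at most $n$ talkers. Let $\Gamma_K(n,N)$ be the same supremum over $K$-periodic schedules. The task is to determine how these quantities grow.

## III. THE PRICE OF SMALL-TALK

### A. Reduction to a Linear System

For $y\in\mathbb R^N$, let $x^y(\theta)$ start at zero, flow according to $dx/d\theta=(I-W)y$, and undergo the updates $W$ and $Q_\theta$. Define
$$
|y|_\Sigma=\limsup_{\theta\to\infty}\operatorname{osc}x^y(\theta).
$$
Let $y(z)$ be the solution of $(I-W)y=b(z)$ with zero sum.

**Lemma 1.** As $\Delta T\to0$,
$$
e(\Sigma,\Delta T)\le\Delta T\max_{z\in\mathcal A_0}|y(z)|_\Sigma+o(\Delta T),
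$$
with equality if $\Sigma$ is periodic or empty.

The proof is a standard averaging argument and is given in the Appendix.

On vectors with zero sum, $W$ is a strict Euclidean contraction and every $Q_\theta$ is non-expansive. Hence $|y|_\Sigma$ does not depend on the initial value of $x^y$. Without small-talk, one solution is the 1-periodic extension of
$$
\bar y(\theta)=(1-\theta)Wy+\theta y,\qquad 0<\theta<1 .
$$
Its entries lie in $[\min y,\max y]$, and therefore $|y|_\varnothing=\operatorname{osc}y$.

The deviation $h=x-\bar y$ is constant between updates and jumps according to
$$
h\mapsto Wh,\qquad\qquad h\mapsto Q_\theta h+(Q_\theta-I)\bar y(\theta). \tag{2}
$$
Moreover, $|\operatorname{osc}x-\operatorname{osc}h|\le\operatorname{osc}y$. Below, $h_k$ denotes the value of $h$ just before $\theta=k$.

### B. Bounds by the Network Size and by the Period

Let $\mathcal P_m\subset\mathbb R^m$ be the convex hull of all permutations of the vector $\rho$ with entries $\rho_i=\frac{m+1}2-i$. Points of $\mathcal P_m$ have coordinates of modulus at most $\frac{m-1}2$. Doubly stochastic matrices map $\mathcal P_m$ into itself [13].

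**Lemma 2.** Let $Q$ be symmetric, stochastic and positive semi-definite, and let $\operatorname{osc}w\le1$. Then $h\mapsto Qh+(Q-I)w$ maps $\mathcal P_m$ into itself.

The proof is given in the Appendix.

**Lemma 3.** Every schedule satisfies $|y|_\Sigma\le N\operatorname{osc}y$. Every $K$-periodic schedule satisfies $|y|_\Sigma\le nK\operatorname{osc}y$. For $K=1$, no factor smaller than $n$ is valid for all networks.

*Proof.* Let $\operatorname{osc}y=1$. By Lemma 2, the solution of (2) starting at zero stays in $\mathcal P_N$. This gives the first bound.

For the second bound, consider the Markov chain on $\{1,\dots,N\}\times\mathbb Z_K$ that moves from $(i,k)$ to $(i',k-1)$ with probability $W_{ii'}$. It is irreducible and doubly stochastic. Its first-return matrix $\hat W$ on $S\times\mathbb Z_K$ is therefore doubly stochastic as well.

Define a map $\Phi$ on $\mathbb R^{S\times\mathbb Z_K}$ as follows. First apply $\hat W$. Then apply to each slice $S\times\{k\}$ the small-talk maps (2) of the interval $(k-1,k)$. By Lemma 2, each of these operations preserves $\mathcal P_{nK}$. Brouwer's theorem gives a fixed point $u\in\mathcal P_{nK}$.

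Let $h_k(i)$ be the expected value of $u$ at the first visit to $S\times\mathbb Z_K$, for the chain started in $(i,k)$. Outside $S$ one has $h_k=Wh_{k-1}$. On $S$, the vector $Wh_{k-1}$ is the $k$-th slice of $\hat Wu$. Thus $h$ is a periodic solution of (2). All its values, including those inside an interval, are convex combinations of coordinates of points of $\mathcal P_{nK}$. Hence $\operatorname{osc}h\le nK-1$.

For sharpness, let the talkers $1,\dots,n$ form a path, attach $d$ leaves to each, and set $\varphi=1/(d+6)$. For odd $i$, let $y=1$ at talker $i$ and $y=0$ on its leaves. For even $i$, exchange these values. In every interval, average the pairs $\{i,i+1\}$ with even $i$ at phase $1/d$, and those with odd $i$ at phase $1-1/d$.

At each such update, $\bar y_i-\bar y_{i+1}=1+O(1/d)$. Also, $\hat W=I+O(1/d)$. As $d\to\infty$, the linear part of $\Phi$ tends to a product of two orthogonal projections whose ranges share only the constants. The limit map thus has a unique fixed point with zero sum, given by $u_{i+1}-u_i=1$. By compactness of $\mathcal P_n$, the fixed points of $\Phi$ converge to it.

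Just before a regular update, $h$ is constant on each star, and $y$ takes both values $0$ and $1$ on each star. Hence $\operatorname{osc}(h+y)\to(n-1)+1=n$. ∎

### C. Two Talkers with Arbitrary Timing

**Lemma 4.** If $n=2$, every schedule satisfies $|y|_\Sigma\le\big(2+2\ln\frac N2\big)\operatorname{osc}y$.

*Proof.* Let $S=\{1,2\}$, $v=e_1-e_2$, $\operatorname{osc}y=1$, and $h_k=0$ for $k\le0$.

*Step 1: the difference $V=v^Th$ always satisfies $|V|\le1$.* A small-talk update replaces $V$ by a convex combination of $V$ and $-v^T\bar y(\theta)$, so it preserves the bound.

For the regular updates, put $\gamma_k=\frac12v^TW^kv$. This sequence is positive, bounded and log-convex, with $\gamma_0=1$. By Kaluza's theorem [14], such a sequence satisfies
$$
\gamma_k=\sum_{l=1}^ka_l\gamma_{k-l}\quad(k\ge1),\qquad a_l\ge0,\quad\sum_la_l\le1 .
$$
Since $h_k=Wh_{k-1}+\iota_kv$ for some scalars $\iota_k$, one has $V_k=2\sum_{l\le k}\iota_l\gamma_{k-l}$. Consequently,
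$$
v^TWh_{k-1}=2\sum_{l<k}\iota_l\gamma_{k-l}=\sum_{l\ge1}a_lV_{k-l},
$$
and the bound follows by induction.

*Step 2: the mean $m_k=\frac12(h_k(1)+h_k(2))$ satisfies $|m_k|\le\ln\frac N2$.* Start the Markov chain $X$ with matrix $W$ uniformly on $S$, and let $\tau\ge1$ be its first return time to $S$. Then $X_\tau$ is uniform on $S$, and Kac's formula [15] gives $\mathbb E\tau=N/2$. Put
$$
p_l=\mathbb P(\tau=l),\qquad \bar p_l=\mathbb P(\tau>l),\qquad c_l=\mathbb E[v(X_\tau);\,\tau=l].
$$
Then $|c_l|\le p_l$ and $\sum_lc_l=0$.

Small-talk changes neither the mean of the talkers nor any other coordinate. Thus $m_k=\mathbb E\,h_{k-\tau}(X_\tau)$, which in convolution notation reads $m=p*m+\frac12c*V$. It follows that
$$
m=\tfrac12\,r*c*V,\qquad\text{where } r_0=1,\quad r_k=\sum_{l=1}^kp_lr_{k-l}.
$$

Let $\Pi$ average the coordinates in $S$ and fix all others. The chain with matrix $\Pi W\Pi$ has independent return times to $S$ with law $p$, so $r_k=\frac12 1_S^T(\Pi W\Pi)^k1_S$. As $0\preceq\Pi W\Pi\preceq I$, the sequence $r$ is non-increasing. For $k\ge1$ this yields
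$$
|(r*c)_k|\le\sum_{l=1}^kp_l(r_{k-l}-r_k)+r_k\Big|\sum_{l>k}c_l\Big|\le2r_k\bar p_k .
$$
The last-renewal identity $\sum_{l=0}^k\bar p_lr_{k-l}=1$ gives $r_k\le1/(\bar p_0+\dots+\bar p_k)$. Therefore
$$
\sup_k|m_k|\le\sum_{k\ge1}\frac{\bar p_k}{\bar p_0+\dots+\bar p_k}\le\ln\sum_{k\ge0}\bar p_k=\ln\frac N2 .
$$

Both talkers thus satisfy $|h(i)|\le\frac12+\ln\frac N2$ at all times. The other coordinates are averages of earlier values and obey the same bound. ∎

### D. A Network with Many Time Scales

Let $n\in\{2,3\}$. For integers $M\ge8$, $R\ge2$ and $J\ge4$, set
$$
C_j=R^JM^j,\qquad s_j=(MR)^j,\qquad d=s_JR^J,\qquad 
G_j=\begin{cases}R^J,&j\le n,\\ R^{J-j},&j>n.\end{cases}
$$
The graph is built as follows.

- The talkers $1,\dots,n$ are pairwise adjacent, and each carries $s_J$ identical *branches*.
- A branch of talker $i$ consists of cliques of *levels* $j=i,i+n,i+2n,\dots\le J$. A clique of level $j$ has $C_j$ vertices.
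- In a clique of level $j$, exactly $G_j$ vertices are joined to one outside vertex, its *parent*.
- The parent of the first clique is the talker. The parent of any later clique lies in the preceding clique and is not adjacent to that clique's own parent.

This graph has $N\le3(MR)^{2J}$ vertices. The talkers have degree $d+n-1$, and all other degrees are at most $d$. Hence $\varphi=1/(4d)$ is admissible.

Let $v$ vanish outside $S$ and equal $(1,-1)$ or $(1,0,-1)$ on $S$. Let $\Pi$ again average over $S$. A *program* is a finite sequence of steps of two kinds:
$$
\text{idle: } h\mapsto Wh,\qquad\qquad\text{talk: } h\mapsto\Pi Wh+\sigma v,\quad|\sigma|\le1 .
$$
The next lemma shows that the input $\sigma$ can be produced by timing alone.

**Lemma 5.** Suppose a program steers $0$ to a vector $h$ with $\operatorname{osc}h\ge H$. Then some periodic schedule using only the matrix (1) satisfies $|v|_\Sigma\ge(H/32-2)\operatorname{osc}v$.

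*Proof.* Take $y=v$ and put $\gamma=\varphi(d+n)\in(\frac14,1)$. Since $L_{11}=(d+n)I_n-1_n1_n^T$,
$$
(\Pi-I)\bar y(\theta)=-\big(1-(1-\theta)\gamma\big)v,\qquad 0<\theta<1.
$$
Consider two schedules that apply $\Pi$ once in each interval corresponding to a talk step. The first does so at phase $\frac12-\frac\sigma4$, the second at phase $\frac12+\frac\sigma4$. The difference of their solutions of (2) is $\gamma/2$ times the run of the program. One of them thus reaches $\operatorname{osc}h\ge H/16$, and hence $\operatorname{osc}x\ge H/16-2$.

The matrix (1) equals $I-\gamma(I-\Pi)$, so its powers converge to $\Pi$. Each use of $\Pi$ can therefore be replaced by a short burst of updates (1), with arbitrarily small error. Finally, repeat this finite schedule periodically with silent gaps. For long gaps, $h$ is arbitrarily close to zero at the start of each repetition. Since $\operatorname{osc}v=2$, the claim follows. ∎

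Let $Z_j$ consist of the talker $i\equiv j\pmod n$ and all its cliques of level at most $j$. Since $s_JC_j\le|Z_j|\le2s_JC_j$,
$$
M/2\le|Z_j|/|Z_{j-1}|\le2M. \tag{3}
$$
For $n\le j\le J$, put $U_j=Z_j\cup\dots\cup Z_{j-n+1}$.

The *$j$-truncated graph* is obtained by deleting the edges among the talkers and the edges joining cliques of level greater than $j$ to their parents. Its components are $Z_j,\dots,Z_{j-n+1}$ and the individual higher cliques. The following notation refers to it:

- $W_j$ is its update matrix, with the same gain $\varphi$.
- $A_j$ averages over each component.
- $E_j$ averages over $U_j$ and over each higher clique.
- $v_j$ is obtained by extending $v$ constantly to each of $Z_j,\dots,Z_{j-n+1}$ and subtracting the mean over $U_j$. It vanishes outside $U_j$.

From here on, $\|\cdot\|$ is the maximum norm or its induced matrix norm, so $\|v_j\|\le2$. Constants in $O_M(\cdot)$ depend only on $M$, and in particular not on $j$, $J$ or $R$. Put $t_j=\lceil R^{1/2}s_j/\varphi\rceil$ and $\delta=R^{-1/3}$.

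**Lemma 6.** Let $R$ be sufficiently large in terms of $M$, and let $n\le j\le J$.

(a) In a program of at most $R^{2/3}s_j/\varphi$ steps, replacing $W$ by $W_j$ changes the run by $O_M(\delta)H$, where $H$ bounds the norm along either one of the two runs.

(b) $W^{t_j}=A_j+O_M(\delta)$ and $(\Pi W)^{t_j}=E_j+O_M(\delta)$.

(c) The program of $t_j$ talk steps with $\sigma=1$ steers $0$ to $v_j+O_M(\delta)$. Its run has norm at most $4+O_M(\delta)$.

The proof is given in the Appendix.

**Lemma 7.** For $n=2$ there are $M,R$ such that, for every $J\ge4$, some program steers $0$ to a vector with $\operatorname{osc}h\ge J-2$.

*Proof.* Take $M=8$. By (3), the value $v_j(1)$ is at most $2/5$ for odd $j$ and at least $8/5$ for even $j$. Put $\beta_l=((\Pi W)^lv)(1)$. Lemma 6(c) gives
$$
\sum_{l<t_j}\beta_l=v_j(1)+O_M(\delta),\qquad j=2,\dots,J.
$$
For large $R$, consecutive sums differ by at least one, so $\sum_{l<t_J}|\beta_l|\ge J-2$. Use $t_J$ talk steps, with $\sigma=\operatorname{sign}\beta_{t_J-k}$ in step $k$. The final state has $h(1)\ge J-2$ and zero sum. ∎

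### E. Three Talkers with Arbitrary Timing

With three talkers, the small set $Z_{j-2}$ can act as a shuttle between the larger sets $Z_j$ and $Z_{j-1}$. It is raised above $Z_j$ by the program of level $j-2$, and it raises $Z_{j-1}$ above itself by the program of level $j-1$. The two offsets add up as in the Fibonacci recursion. A growth factor of $3/2$ leaves room for the errors.

Let $n=3$ and $B_j=(3/2)^{j-5}$. Let $\mathcal X_j$ be the space of vectors with zero sum that vanish outside $U_j$ and are constant on each of $Z_j$, $Z_{j-1}$, $Z_{j-2}$. Call $w\in\mathcal X_j$ a *$j$-profile* if $w=B_j$ on $Z_{j-1}$ and $\|w\|\le3B_j$.

**Lemma 8.** There are $M,R$ such that, for every $J\ge4$ and $3\le j\le J$, there is a program $\mathsf P_j$ with these properties:

1. It has at most $R^{2/3}s_j/\varphi$ steps.
2. Its run from $0$ has norm at most $9B_j$.
3. This run ends within $R^{-1/4}B_j$ of a $j$-profile $w_j$.

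*Proof.* First $M$ is chosen large, and then $R$ is chosen large in terms of $M$. Constants in $O(\cdot)$ are absolute.

Let $j\in\{3,4\}$. The values of $v$ at distinct talkers differ by at least one. By (3), the value of $v_j$ on $Z_{j-1}$ thus has modulus at least $1-O(1/M)\ge2/3$. Hence $\sigma v_j$ is a $j$-profile for some $|\sigma|\le\frac32B_j\le1$. By Lemma 6(c), $t_j$ talk steps with this $\sigma$ have all three properties.

Now let $j\ge5$, and assume that $\mathsf P_{j-1}$ and $\mathsf P_{j-2}$ exist.

*Step 1: two blocks.* For $i\in\{j-1,j-2\}$, let *block $i$* consist of $t_i$ talk steps with $\sigma=0$, then $\mathsf P_i$ with all inputs negated, and then $t_j$ idle steps.

Both $W_i$ and $\Pi$ fix the range of $E_i$ pointwise. By Lemma 6(a), the linear part $T_i$ of $\mathsf P_i$ therefore satisfies $T_iE_i=E_i+O_M(\delta)$. Together with Lemma 6(b) and property 3, this shows that block $i$ maps $h$ to
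$$
F_i(h)+O_M(R^{-1/4})(\|h\|+B_j),\qquad F_i(h):=A_j(E_ih-w_i). \tag{4}
$$
The maps $F_i$ are non-expansive and preserve $\mathcal X_j$.

*Step 2: the ideal run.* Let $h\in\mathcal X_j$ have the values $a_0B_j$, $a_1B_j$, $a_2B_j$ on $Z_j$, $Z_{j-1}$, $Z_{j-2}$, with all $|a_l|\le2$. The zero sum implies $a_0=O(1/M)$. Put
$$
p=|Z_{j-2}|/|Z_{j-1}|,\qquad q=|Z_{j-3}|/|Z_{j-2}|.
$$
Both numbers lie in $[\frac1{2M},\frac2M]$. All values in this step are in units of $B_j$.

The set $U_{j-2}$ consists of $Z_{j-2}$, $Z_{j-3}\subset Z_j$ and $Z_{j-4}\subset Z_{j-1}$. The mean of $h$ on it is $(1-q)a_2+O(M^{-2})$. Having zero sum, $w_{j-2}$ equals $-\frac49q+O(M^{-2})$ on $Z_{j-2}$. Also, $|Z_{j-4}|/|Z_{j-1}|=O(M^{-3})$. Thus $F_{j-2}$ acts by
$$
a_2\mapsto(1-q)a_2+\tfrac49q+O(M^{-2}),\qquad a_1\mapsto a_1+O(M^{-3}). \tag{5}
$$

Similarly, the mean of $h$ on $U_{j-1}$ is $(1-p)a_1+pa_2+O(M^{-2})$. The profile $w_{j-1}$ equals $\frac23$ on $Z_{j-2}$ and $-\frac23p+O(M^{-2})$ on $Z_{j-1}$. Thus $F_{j-1}$ acts by
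$$
a_1\mapsto(1-p)a_1+p\big(a_2+\tfrac23\big)+O(M^{-2}),\qquad a_2\mapsto a_1-\tfrac23+O(M^{-1}). \tag{6}
$$

Let $\ell=\lceil2M\ln M\rceil$, so that $(1-p)^\ell$ and $(1-q)^\ell$ are at most $1/M$. A *round* consists of $\ell$ applications of $F_{j-2}$ followed by one of $F_{j-1}$. By (5), the first part sets $a_2=\frac49+O(1/M)$. By (5) and (6), the whole round acts by
$$
a_1\mapsto(1-p)a_1+\tfrac{10}9p+O(M^{-2}\ln M).
$$

Perform $\ell$ rounds starting from $0$. Up to $O(M^{-1}\ln M)$, the value $a_1$ stays in $[0,\frac{10}9]$ and $a_2$ stays in $[-\frac23,\frac49]$. For large $M$, this justifies the assumption $|a_l|\le2$ inductively. At the end,
$$
(a_0,a_1,a_2)=\big(0,\tfrac{10}9,\tfrac49\big)+O(M^{-1}\ln M).
$$
Fix $M$ so large that the final value satisfies $a_1\ge1.1$.

*Step 3: the true run.* Concatenate the corresponding $\ell(\ell+1)$ blocks. This number depends only on $M$. The total number of steps is $O_M(R^{1/2}s_j+R^{2/3}s_{j-1})/\varphi$, which gives property 1 for large $R$.

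By (4), the state between blocks is within $O_M(R^{-1/4})B_j$ of the ideal state, and so has norm at most $3B_j$. Steps without input are non-expansive. During a call of $\mathsf P_i$, superposition bounds the norm by $3B_j+9B_i\le9B_j$. This gives property 2.

*Step 4: the errors do not accumulate over the levels.* Apply Lemma 6(a) to the whole program without its last $t_j$ idle steps. The $j$-truncated run has zero sum and vanishes outside $U_j$. By Lemma 6(b), the last idle steps act as $A_j+O_M(\delta)$. Hence the true final state is within $O_M(R^{-1/3})B_j$ of some $w\in\mathcal X_j$. This estimate uses only properties 1 and 2, and for large $R$ it is below $R^{-1/4}B_j$.

Comparison with the ideal final state shows that $w\ge B_j$ on $Z_{j-1}$ and that $\|w\|\le3B_j$. Multiplying all inputs by a suitable factor in $(0,1]$ turns $w$ into a $j$-profile and preserves all bounds. ∎

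### F. Main Result

**Theorem 1.** There are absolute constants $c>0$ and $N_0$ such that the quantities of Def. 1 satisfy the following.

(i) For all $n,N,K$, one has $\Gamma_K(n,N)\le\min\{N,nK\}$. Moreover, $\sup_N\Gamma_1(n,N)=n$.

(ii) For $N\ge N_0$,
$$c\ln N\le\Gamma(2,N)\le2+2\ln(N/2).$$

(iii) For $n\ge3$ and $N\ge N_0$,
$$N^c\le\Gamma(n,N)\le N.$$

The lower bounds in (ii) and (iii) hold for Van der Pol oscillators and schedules that use only the update (1), on one edge and on one triangle respectively. These schedules are periodic, with a period depending on $N$.

*Proof.* The upper bounds follow from Lemmas 1, 3 and 4.

For the lower bounds, fix a graph, a non-constant vector $y$ and a periodic schedule. Choose $g_i(\omega)=\omega$ and $f_i(\omega)=\kappa_i(\omega^2-1)$, where $\kappa=1_N+\epsilon(I-W)y$ and $\epsilon>0$ is so small that all $\kappa_i$ are positive. The averaged system is the Van der Pol oscillator with parameter one, and
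$$
b(\chi,s)=-\epsilon(\chi^2-1)(s-\chi)\,(I-W)y .
$$
Thus Assumption 1 holds, and by Lemma 1 the price equals $|y|_\Sigma/\operatorname{osc}y$.

The equality in (i) now follows from Lemma 3. For (ii) and (iii), take the largest $J$ with $3(MR)^{2J}\le N$. Lemmas 5 and 7 give a price of at least $(J-2)/32-2$ for two talkers. For three talkers, the final state of $\mathsf P_J$ has zero sum and, for $R\ge16$, an entry of at least $B_J/2$. Lemma 5 then gives a price of at least $(3/2)^{J-5}/64-2$. Since $M$ and $R$ do not depend on $J$, both claims follow. ∎

In particular, the evenly spaced scheme of [5] has a price of at most $n$ on every network. For three talkers, changing only the times at which the same update is applied can raise the price from at most $3$ to $N^c$.

## IV. NUMERIC EXAMPLE

A price above one already occurs on the ring of four Van der Pol oscillators used in [5], once the damping parameters are changed. Let $\varphi=0.2$, $S=\{1,2\}$ and $\kappa=(2,1,2,1)$. Apply (1) at the phases $1/\mu,\dots,(\mu-1)/\mu$ of every interval.

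Here $y(z)$ is a multiple of $y=(1,-1,1,-1)$, and $x^y$ has the form $(\alpha,-\alpha,\beta,-\beta)$. Both $\alpha$ and $\beta$ grow at rate $0.8$. A small-talk update multiplies $\alpha$ by $0.4$, and a regular update maps $(\alpha,\beta)$ to $(0.4\alpha-0.2\beta,\ 0.4\beta-0.2\alpha)$. Just before a regular update, the periodic solution satisfies
$$
\beta=\frac{4-\alpha}3,\qquad \alpha=0.4^{\mu-1}\,\frac{7\alpha-4}{15}+\frac{4(1-0.4^\mu)}{3\mu}.
$$
Since $|\alpha|\le1$ throughout the interval, the price equals this value of $\beta$:

| $\mu$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| price | 1 | 1.148 | 1.228 | 1.289 | 4/3 |

Without small-talk, each talker pulls its silent neighbor against that neighbor's drift. Agreement between the talkers weakens this correction, and the two silent oscillators move further apart.

## V. CONCLUSIONS

This paper has bounded the worst-case factor by which small-talk increases the largest pairwise disagreement, in the limit of frequent regular updates. A pattern repeating every $K$ intervals costs at most a factor $nK$, independently of the network. Without a restriction on the timing, the worst case is logarithmic in the network size for two talkers and polynomial for three or more. Locking the small-talk to the global clock with a short period thus provides a guarantee that a small group size alone cannot give.

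The limit $\Delta T\to0$ is taken for each fixed network, and the absolute error remains $O(\Delta T)$. The exponent $c$ obtained here is small and has not been optimized. The exact exponent for three talkers remains open, as does the price on graphs of bounded degree.

## APPENDIX

### A. Proof of Lemma 1

Put $\varepsilon=\Delta T$. In this proof, norms are Euclidean and constants may depend on the network. Split $\omega=\chi1_N+\tilde\omega$ and $\xi=s1_N+\tilde\xi$ into means and deviations, and let $z=(\chi,s)$. Only $\tilde\xi$ jumps.

In a compact neighborhood of the synchronized cycle, $z$ obeys the averaged dynamics up to $O(\|\tilde\omega\|+\|\tilde\xi\|)$, and
$$
\dot{\tilde\omega}=-\tilde\omega+\tilde\xi,\qquad \dot{\tilde\xi}=b(z)+O(\|\tilde\omega\|+\|\tilde\xi\|).
$$
On vectors with zero sum, a product of updates containing $k$ regular ones has norm at most $\lambda^k$, where $\lambda=1-\varphi\lambda_2(L)<1$. Hence $\|\tilde\xi(t)\|\le\lambda^{\lfloor t/\varepsilon\rfloor}\|\tilde\xi(0)\|+O(\varepsilon)$ while the state is in the neighborhood.

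By [16], the averaged dynamics has a local Lyapunov function $\mathcal V$ comparable to the squared distance from $\mathcal A_0$, decaying exponentially, with $\|\nabla\mathcal V\|=O(\sqrt{\mathcal V})$. For small $\varepsilon$ and small initial deviations, the state therefore never leaves the neighborhood. Ultimately, $\tilde\xi$, $\tilde\omega$ and the distance of $z$ from $\mathcal A_0$ are all $O(\varepsilon)$.

For large $t'\le t$, the forcing of $\tilde\xi$ at time $t'$ is $b(z(t))+O(\varepsilon+t-t')$. Variation of constants with the weights $\lambda^k$ yields, for large $t$,
$$
\tilde\xi(t)=\varepsilon\,x^{y(z(t))}(t/\varepsilon)+O(\varepsilon^2).
$$
The linear maps $y\mapsto x^y(\theta)$ are bounded uniformly in $\theta$. Passing to sequences of times along which $z(t)$ converges gives the upper bound.

If $\Sigma$ is $K$-periodic, then $x^y$ converges to a $K$-periodic function. The trajectory $z(t)$ returns infinitely often to within $O(\varepsilon)$ of a maximizer of $|y(z)|_\Sigma$ on $\mathcal A_0$, and it moves by $O(K\varepsilon)$ during the next $K$ intervals. This gives equality. ∎

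### B. Proof of Lemma 2

By Rado's theorem [13], $\mathcal P_m$ consists of the vectors $h$ with zero sum such that $1_A^Th\le k(m-k)/2$ for all sets $A$ of size $k$, $0<k<m$. The map in the lemma preserves the sum.

Fix such a set $A$ and put $q=Q1_A\in[0,1]^m$. Label the coordinates so that $q_1\ge\dots\ge q_m$, and define
$$
a=\sum_{i\notin A}q_i,\qquad a'=\sum_{i>k}q_i=\sum_{i\le k}(1-q_i),\qquad \eta=1-q_k+q_{k+1}.
$$
The vector $q-1_A$ has zero sum and positive part of mass $a$, so $(q-1_A)^Tw\le a$. For $h\in\mathcal P_m$, rearrangement gives $q^Th\le q^T\rho=k(m-k)/2-\Lambda$, where
$$
\Lambda=\sum_{i\le k}\big(k-i+\tfrac12\big)(1-q_i)+\sum_{i>k}\big(i-k-\tfrac12\big)q_i .
$$
It suffices to prove $\Lambda\ge a$. The weights in $\Lambda$ equal $\frac12$ for $i=k,k+1$ and are at least $\frac32$ otherwise. Therefore $\Lambda\ge a'$ and $\Lambda\ge3a'-\eta$.

If $A=\{1,\dots,k\}$, then $a=a'$ and the claim holds. Otherwise,
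$$
a\ge a'+q_k-q_{k+1}=a'+1-\eta .
$$
From $Q^2\preceq Q$ follows $\sum_iq_i^2\le k-a$, and thus
$$
a\le\sum_iq_i(1-q_i)\le2a'-(1-q_k)^2-q_{k+1}^2\le2a'-\eta^2/2 .
$$
The last two displays imply $a'\ge1-\eta+\eta^2/2$. Consequently,
$$
\Lambda-a\ge a'-\eta+\eta^2/2\ge(1-\eta)^2\ge0 .\qquad∎
$$

### C. Proof of Lemma 6

*(a)* Let $\nu(x)$ be the number of deleted edges at a vertex $x$. Let $\psi(x)$ be $\nu(x)$ divided by the degree of $x$ in the truncated graph. On the talkers, $\psi=(n-1)/d\le2/(Rs_j)$, and in particular $\Pi\psi=\psi$. The sum of $\psi$ over one branch is at most
$$
\sum_{i>j}\frac{4G_i}{C_{i-n}}=4M^n\sum_{i>j}\frac1{s_i}=O_M\Big(\frac1{Rs_j}\Big).
$$
In the truncated graph, $\psi$ vanishes on all neighbors of a talker. The neighbors of any other vertex lie in its own branch or equal its talker. Hence some $\alpha=O_M(1/(Rs_j))$ bounds both $\|\psi\|$ and the sum of $\psi$ over the neighbors of any vertex. By the definition of $\psi$,
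$$
W_j\psi+\varphi\nu\le\psi+\varphi\alpha1_N. \tag{7}
$$

Let $h_k$ be the true run and $h_k'$ the truncated run from the same initial state. Suppose $\|h_k\|\le H$ throughout. Then $|(W-W_j)h_k|\le2H\varphi\nu$ entrywise. Induction using (7) and $\Pi\psi=\psi$ gives
$$
|h_k-h_k'|\le2H(\psi+k\varphi\alpha1_N).
$$
This is $O_M(\delta)H$ for $k\le R^{2/3}s_j/\varphi$. For large $R$, the maximal norms of the two runs thus differ by a factor of at most two, so a bound on either one may be used.

*(b)* Consider an irreducible reversible kernel $\mathsf K$ with non-negative spectrum and stationary law $\pi$. Suppose that the hitting time $\tau_o$ of some state $o$ has mean at most $\bar\tau$ from every state.

The spectral theorem gives $\mathsf K^l(o,o)\ge\pi(o)$ for all $l$. For $r\ge u\ge\bar\tau$, it follows that
$$
\frac{\mathsf K^r(o,x')}{\pi(x')}=\frac{\mathsf K^r(x',o)}{\pi(o)}\ge\mathbb P_{x'}(\tau_o\le u)\ge1-\frac{\bar\tau}u .
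$$
Conditioning on the first visit to $o$ then gives $\mathsf K^t(x,x')\ge(1-\bar\tau/u)^2\pi(x')$ for $t\ge2u$. Each row of $\mathsf K^t$ is therefore within $4\bar\tau/u$ of $\pi$ in the $\ell^1$ norm.

In a component of the truncated graph containing a talker, let $o$ be that talker. Until it hits $o$, the chain stays in one truncated branch, which together with $o$ has at most $2C_j$ vertices. Every vertex in a clique of level $i$ is joined to the parent by $G_i$ edge-disjoint paths of length at most two. The effective resistance from any vertex of the branch to $o$ is thus at most $\sum_{i\le j}2/G_i\le4R^{j-J}$.

For the kernel $I-\varphi L$, the commute time of two vertices equals the number of vertices times their effective resistance, divided by $\varphi$ [15]. Applied to the branch together with $o$, this gives $\bar\tau\le8s_j/\varphi$. In an isolated clique, $\bar\tau\le1/\varphi$. Taking $u=\lfloor(t_j-1)/2\rfloor$ yields $W_j^{t_j}=A_j+O(R^{-1/2})$.

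The matrix $\Pi W_j\Pi$ is symmetric and positive semi-definite. It describes the chain in which $S$ is merged into one state $o$, and the same hitting time bounds apply. Since $(\Pi W_j)^t=(\Pi W_j\Pi)^{t-1}W_j$ for $t\ge2$ and $E_jW_j=E_j$, one obtains $(\Pi W_j)^{t_j}=E_j+O(R^{-1/2})$. Part (a) transfers both estimates to $W$.

*(c)* One has $\Pi W_jv_j+v=v_j$ and $E_jv_j=0$. The truncated run is therefore $v_j-(\Pi W_j)^kv_j$. It has norm at most $4$ and ends at $v_j+O(R^{-1/2})$. Part (a) completes the proof. ∎

## REFERENCES

[1] E. Panteley and A. Loría, "Synchronization and dynamic consensus of heterogeneous networked systems," *IEEE Trans. Autom. Control*, 2017.

[2] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

[3] A. Tanwani and H. Shim, "Lyapunov functions for singularly perturbed hybrid systems with frequent jump dynamics," *IEEE Conf. Decision and Control*, 2021.

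[4] A. Tanwani, H. Shim, and A. R. Teel, "Singularly perturbed hybrid systems for analysis of networks with frequently switching graphs," *IEEE Trans. Autom. Control*.

[5] F. Voland, V. Schmidtke, Z. Liu, and O. Stursberg, "The small-talk effect in practical synchronization of heterogeneous oscillating dynamics," arXiv:2609.20115, 2026.

[6] D. Witthaut and M. Timme, "Braess's paradox in oscillator networks, desynchronization and power outage," *New J. Phys.*, vol. 14, 2012.

[7] T. Coletta and P. Jacquod, "Linear stability and the Braess paradox in coupled oscillators networks and electric power grids," arXiv:1505.07998.

[8] J. Arches, E. Fleurantin, M. Holzer, S. Sood, and S. Uddin, "Predicting the occurrence of Braess paradox in the synchronization threshold of coupled oscillator systems," arXiv:2608.03594, 2026.

[9] R. Jeter, A. Boateng, M. Porfiri, and I. Belykh, "Rate-selective synchronization in switching networks: when timing meets structure," arXiv:2611.03355, 2026.

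[10] H. Lin, T. Roughgarden, and É. Tardos, "A stronger bound on Braess's paradox," *ACM-SIAM Symp. Discrete Algorithms*, 2004.

[11] I. Harada, F. Ueno, T. Inoue, and I. Oota, "Characteristics analysis of Fibonacci type SC transformer," *IEICE Trans. Fundamentals*, vol. E75-A, pp. 655–662, 1992.

[12] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, 2008.

[13] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[14] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Math. Z.*, vol. 28, pp. 161–170, 1928.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[16] J. Hauser and C. C. Chung, "Converse Lyapunov functions for exponentially stable periodic orbits," *Systems & Control Letters*, vol. 23, 1994.
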